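# The Boundary Condition Learned by Deep Ritz Methods for Semilinear Elliptic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which boundary condition the Deep Ritz method imposes when its penalty is evaluated at $M$ random boundary points. The trial functions are $\mathrm{ReLU}^2$ networks of width $\mathcal W$ whose values and gradients are bounded by $\mathcal B$, in dimension $d\ge3$. For wide networks and an accurately sampled interior, the limit obeys the nonlinear law
$$u+\varepsilon^{-1}\partial_nu+\kappa\,\mathrm{sgn}(\partial_nu)|\partial_nu|^{1/(d-1)}=h,$$
where $\kappa$ is an explicit multiple of $(\mathcal B^{d-2}/M)^{1/(d-1)}$. When $\kappa\to0$, the squared $H^1$ error is asymptotic to an explicit multiple of $\kappa$. For a fixed penalty, the number of boundary samples needed for consistency is $\min\{\mathcal B^{d-2},\mathcal W^2\}$, up to a logarithm in the second term.

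**AMS subject classifications:** 35B27, 35J61, 65N12, 65N15, 68T07

**Key words:** Deep Ritz method, semilinear elliptic equations, boundary sampling, nonlinear Robin condition, homogenization.

## 1. Introduction

The Deep Ritz method (DRM) [9] solves an elliptic equation by minimizing a sampled energy over neural networks. Its error has been studied for linear equations [8], for over-parameterized networks with controlled weights [10], and for an exactly integrated boundary penalty [14]. Fast rates are known when the boundary condition is built into the trial class [13] or is of Neumann type [19]. Without restrictions on the networks, the sampled problem overfits and is ill-posed [11, 17].

Chen, Jiao, Lu, Song, Wang and Yang [4] analyzed the method for
$$-\Delta u+f(u)=g\ \text{ in }\Omega,\qquad u+\varepsilon^{-1}\partial_nu=h\ \text{ on }\Gamma=\partial\Omega. \tag{1.1}$$
They leave the weights free, bound the $W^{1,\infty}$ norm of the network by $\mathcal B$, and let $\mathcal B\to\infty$. Their loss uses $N$ interior points and $M$ boundary points, and their analysis treats these as one number. At fixed depth, it bounds the contribution of the boundary sample to the squared error by $\varepsilon\mathcal B^2\mathcal WM^{-1/2}$, up to logarithms.

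The boundary sample has a special role, however. A point has zero capacity, so a wide network can meet the data at every boundary node with a narrow spike of little energy. Only the bound $\mathcal B$ keeps this energy positive. We therefore ask: *which boundary condition does the method actually impose, and how many boundary samples make it the intended one?*

Write $[s]^\alpha=\mathrm{sgn}(s)|s|^\alpha$, and let $\omega$ be the area of the unit sphere in $\mathbb R^d$. For wide networks the answer is
$$-\Delta u+f(u)=g\ \text{ in }\Omega,\qquad u+\varepsilon^{-1}\partial_nu+\kappa[\partial_nu]^{1/(d-1)}=h\ \text{ on }\Gamma, \tag{1.2}$$
where
$$\kappa=\frac{d-1}{d-2}\left(\frac{2|\Gamma|\,\mathcal B^{d-2}}{\omega M}\right)^{1/(d-1)}. \tag{1.3}$$
The new term is the height of the optimal spike of slope at most $\mathcal B$ that carries the flux $|\Gamma|\partial_nu/M$. For small $\kappa$, we replace the boundary contribution in [4] by $O(\kappa)$, which is independent of the width and the penalty. For wide networks we also find its exact constant.

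The closest ideas come from two other fields. Spikes at point constraints are familiar in Laplacian learning [3, 15]. In homogenization, small holes produce a capacitary "strange term" [5, 16], and small boundary patches produce a Robin condition [1, 6]. Nonlinear conditions on the holes produce nonlinear terms [2, 7]. Our corrector follows this tradition. Here there are no holes: the size of each spike is set by the gradient bound and the solution, which makes (1.2) nonlinear even when $f=0$. To our knowledge, the law (1.2) and the resulting threshold are new.

The paper is organized as follows. Section 2 fixes the assumptions, and Section 3 decomposes the loss. Section 4 presents the main theorems, followed by the approximation and statistical estimates they use. Section 5 gives an example, and Section 6 discusses the scope of the results. Three auxiliary proofs are in Appendix A.

## 2. Preliminaries and notations

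**Assumption 2.1.**

- $\Omega\subset\mathbb R^d$ is bounded, connected and smooth, and $d\ge3$.
- $f$ is Lipschitz and nondecreasing. Its primitive $F$ satisfies $F(0)=0$.
- $g\in L^p(\Omega)$ with $d<p<\infty$, and $h\in C^2(\bar\Omega)$.

The condition $p>d$ makes the solutions Lipschitz, so they satisfy the gradient bound once $\mathcal B$ is large. We write $\|\cdot\|$ and $\|\cdot\|_\Gamma$ for the norms of $L^2(\Omega)$ and $L^2(\Gamma)$, and set $\|w\|_{H^1}^2=\|w\|^2+\|\nabla w\|^2$.

**Proposition 2.1.** *For $\varepsilon\in(0,\infty]$ and $\kappa\in[0,\infty)$, Eq. (1.2) has a unique solution $u^{\varepsilon,\kappa}\in W^{2,p}(\Omega)\subset C^1(\bar\Omega)$. If $\kappa>0$, then $\partial_nu^{\varepsilon,\kappa}$ is Lipschitz on $\Gamma$. The solutions $u^\varepsilon:=u^{\varepsilon,0}$ of Eq. (1.1) satisfy, uniformly for $\varepsilon\ge\varepsilon_0>0$,*
$$\|u^\varepsilon\|_{H^2}+\|u^\varepsilon\|_{W^{1,\infty}}\le C,\qquad \|u^\varepsilon-u^\infty\|_{H^1}\le C/\varepsilon .$$
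*The map $\varepsilon\mapsto\partial_nu^\varepsilon$ is continuous from $(0,\infty]$ to $L^2(\Gamma)$.*

The proof is in Appendix A. The penalty estimate $C/\varepsilon$ is stated in [4, Theorem 3.1]; see [14] for the linear case.

**Definition 2.1.** The class $\mathcal N^2=\mathcal N^2(\mathcal D,\mathcal W,\mathcal B)$ consists of the $\mathrm{ReLU}^2$ networks $v$ with $\mathcal D$ affine layers and width at most $\mathcal W$ that satisfy $|v|\le\mathcal B$ and $|\nabla v|\le\mathcal B$ on $\bar\Omega$. The norm of the gradient is Euclidean.

**Assumption 2.2.** The depth $\mathcal D\ge\lceil\log_2d\rceil+5$ is fixed. The other parameters are deterministic sequences indexed by $M\to\infty$, with $\mathcal W\to\infty$, $\mathcal B\to\infty$ and $\varepsilon\to\varepsilon_*\in(0,\infty]$. Each $\varepsilon$ is finite.

Both assumptions hold throughout, and $\kappa$ is now given by (1.3). Constants do not depend on $M$. The symbols $O_P$ and $o_P$ denote orders in probability, and "w.h.p." means with probability tending to one. Setting
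$$a=\frac{d-2}{d-1},\quad \rho=\frac\kappa{\mathcal B},\qquad\text{we have}\qquad M\rho^{d-1}=\frac{2|\Gamma|}{\omega a^{d-1}\mathcal B}. \tag{2.1}$$

We use two known facts.

**(F1)** [4, Lemma 4.6 and Eq. (A.1)]. As $v$ ranges over all $\mathrm{ReLU}^2$ networks of depth $\mathcal D$ and width $\mathcal W$, the classes $\{v\}$ and $\{|\nabla v|^2\}$ have pseudo-dimension at most $C\mathcal W^2\log\mathcal W$.

**(F2)** (A consequence of [18, Theorems 2.6.7 and 2.14.1].) Let $\mathcal F$ have pseudo-dimension at most $V$, where $V\ge1$, and be bounded by $b$. Let $\Phi$ be 1-Lipschitz with $\Phi(0)=0$. The empirical measure $P_n$ of $n$ independent samples from $P$ satisfies
$$\mathbb E\sup_{\psi\in\mathcal F}|(P_n-P)(\xi\,\Phi\circ\psi)|\le Cb\|\xi\|_{L^2(P)}\sqrt{V/n}.$$

## 3. Model construction

Let $X_1,\dots,X_N\sim U(\Omega)$ and $Y_1,\dots,Y_M\sim U(\Gamma)$ be independent. Put $\mu=\frac{|\Gamma|}M\sum_j\delta_{Y_j}$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. With $g_K=\min\{g,K\}$ and $K>0$, set
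$$J(v)=\int_\Omega|\nabla v|^2+2F(v)-2gv\,dx,\qquad \widehat J(v)=\frac{|\Omega|}N\sum_{i=1}^N\big(|\nabla v|^2+2F(v)-2g_Kv\big)(X_i).$$
Up to a constant, the loss of [4] is $\widehat{\mathcal L}(v)=\widehat J(v)+\varepsilon\|v-h\|_\mu^2$. Let $\widehat u\in\mathcal N^2$ be any measurable choice with $\widehat{\mathcal L}(\widehat u)\le\inf_{\mathcal N^2}\widehat{\mathcal L}+\mathcal E_{opt}$. We collect the interior, truncation and optimization errors in
$$\mathcal E=\mathcal B^2\mathcal W\sqrt{\frac{\log\mathcal W}N}+\mathcal BK^{1-p}+\mathcal E_{opt}.$$

**Lemma 3.1.** *Let $\mathcal L_M(v)=J(v)+\varepsilon\|v-h\|_\mu^2$. Uniformly in the boundary nodes,*
$$\mathcal L_M(\widehat u)\le\inf_{\mathcal N^2}\mathcal L_M+O_P(\mathcal E).$$

*Proof.* Apply (F1) and (F2) to the three terms of $\widehat J$. Here $F$ is $C\mathcal B$-Lipschitz on $[-\mathcal B,\mathcal B]$, $|g_K|\le|g|$, and $\|g-g_K\|_{L^1}\le K^{1-p}\|g\|_{L^p}^p$. Hence $\mathbb E\sup_{\mathcal N^2}|\widehat J-J|\le C\mathcal E$. □

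For a bounded function $\xi$ on $\Gamma$, define the quadrature error
$$D_\xi(w)=\int_\Gamma\xi w\,d\mu-\int_\Gamma\xi w\,ds .$$

**Lemma 3.2.** *Let $u\in W^{2,p}(\Omega)$ solve $-\Delta u+f(u)=g$. On $\Gamma$, put $\sigma=\partial_nu$ and $t=h-u-\sigma/\varepsilon$. For $w\in C^1(\bar\Omega)$,*
$$J(u+w)=J(u)+\|\nabla w\|^2+R(w)+2\int_\Gamma\sigma w\,ds,\qquad0\le R(w)\le C\|w\|^2. \tag{3.1}$$
*Up to a term independent of $w$, the loss $\mathcal L_M(u+w)$ equals*
$$\mathcal G(w)=G(w)+R(w)+\varepsilon\|w-t\|_\mu^2,\qquad\text{where}\quad G(w)=\|\nabla w\|^2-2D_\sigma(w).$$

*Proof.* Green's formula gives (3.1) with $R(w)=2\int_\Omega F(u+w)-F(u)-f(u)w\,dx$. For the second claim, use
$$\varepsilon(u+w-h)^2=\varepsilon(w-t)^2-2\sigma w+2\sigma t+\sigma^2/\varepsilon.\qquad\square$$

## 4. Main results

### 4.1. Main theorem

We call the networks *wide* if
$$\frac{\mathcal W^2}{M\varepsilon^{d/2}}\to\infty. \tag{4.1}$$
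For fixed $\varepsilon$, this says only that the number of weights is much larger than $M$.

**Theorem 4.1.** *Assume (4.1), $\mathcal E=o(\min\{\kappa,1\})$ and $\kappa\to\kappa_*\in[0,\infty]$. For $\kappa_*<\infty$, put*
$$\Theta=\int_\Gamma|\partial_nu^{\varepsilon_*,\kappa_*}|^{d/(d-1)}\,ds.$$
*The following limits hold in probability.*

*(i) If $\kappa_*=0$, then*
$$\kappa^{-1}\|\widehat u-u^\varepsilon\|_{H^1}^2\to\frac2d\,\Theta.$$

*(ii) If $0<\kappa_*<\infty$, then*
$$\|\widehat u-u^{\varepsilon_*,\kappa_*}\|\to0,\qquad\|\nabla(\widehat u-u^{\varepsilon_*,\kappa_*})\|^2\to\frac2d\,\kappa_*\Theta.$$

*(iii) If $\kappa_*=\infty$, then $J(\widehat u)\to\inf_{H^1(\Omega)}J\in[-\infty,\infty)$. If the equation has a solution $u_0$ with $\partial_nu_0=0$, then $\|\nabla(\widehat u-u_0)\|\to0$.*

*Proof.* Apply Lemma 3.2 with $u=u^\varepsilon$ in case (i) and $u=u^{\varepsilon_*,\kappa_*}$ in case (ii). In both cases $|t|\le C\kappa$ and $\int_\Gamma|\sigma|^{d/(d-1)}ds\to\Theta$. Theorem 4.4 below provides $w^*\in\mathcal N^2-u$ with
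$$\|\nabla w^*\|^2\le\tfrac2d\kappa\Theta+o_P(\kappa),\quad D_\sigma(w^*)=\kappa\Theta+o_P(\kappa),\quad\|w^*\|^2+\varepsilon\|w^*-t\|_\mu^2=o(\kappa). \tag{4.2}$$
Put $\widehat w=\widehat u-u$. By (4.2) and Lemma 3.1,
$$\max\{\mathcal G(w^*),\mathcal G(\widehat w)\}\le-(2-\tfrac2d)\kappa\Theta+o_P(\kappa).$$
By Lemma 4.5, both functions have $H^1$ norm $O_P(\sqrt\kappa)$. Theorem 4.5 then gives the matching bound
$$G(w)\ge-(2-\tfrac2d)\kappa\Theta-o_P(\kappa)\qquad\text{for }w=\widehat w,\ w^*,\ \tfrac12(\widehat w+w^*).$$
Comparing these bounds yields $\|\nabla w^*\|^2=\frac2d\kappa\Theta+o_P(\kappa)$ and $\|\widehat w-t\|_\mu^2=o_P(\kappa)$. Thus $z=(\widehat w-w^*)/2$ satisfies $\|z\|_\mu^2=o_P(\kappa)$, and
$$2\|\nabla z\|^2=G(\widehat w)+G(w^*)-2G\big(\tfrac12(\widehat w+w^*)\big)=o_P(\kappa).$$

Next apply Theorem 4.5 to $z$ with the constant functions $\xi=\pm\delta$, for fixed $\delta>0$. This gives $|D_1(z)|\le C\delta^{1/(d-1)}\kappa+o_P(\kappa)$. Since $\delta$ is arbitrary, $D_1(z)=o_P(\kappa)$. Poincaré's inequality gives
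$$\|z\|_{H^1}\le C\Big(\|\nabla z\|+\Big|\int_\Gamma z\,ds\Big|\Big)\le C\big(\|\nabla z\|+\|z\|_\mu+|D_1(z)|\big). \tag{4.3}$$
Hence $\|\widehat w-w^*\|_{H^1}^2=o_P(\kappa)$, which proves (i) and (ii).

For (iii), fix $U\in C^\infty(\bar\Omega)$ and $\kappa'>0$. Let $\mathcal B'$ be the bound for which (1.3) equals $\kappa'$. Then $\mathcal B'\to\infty$, and eventually $\mathcal B'\le\mathcal B$. Apply Lemmas 4.2 and 4.3 with $\mathcal B'$ and an extension of $\tau=(h-U)/\kappa'$. They give $v\in\mathcal N^2$ with
$$\varepsilon\|v-h\|_\mu^2\to0,\qquad\|v-U\|_{H^1}^2\le C_U(\kappa')^{1-d}+o(1).$$
By Lemma 3.1, $J(\widehat u)\le J(v)+o_P(1)$. Since $J$ is continuous on $H^1$, and $U$ and $\kappa'$ are arbitrary, $J(\widehat u)\to\inf J$. The last claim follows from (3.1) with $u=u_0$. □

For networks of any width, we have the following bound.

**Theorem 4.2.** *If $\vartheta:=\min\{\kappa,\ \mathcal W\sqrt{(\log\mathcal W)/M}\}\to0$, then*
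$$\|\widehat u-u^\varepsilon\|_{H^1}^2=O_P\big(\vartheta+\varepsilon\mathcal W^{-4/d}+\mathcal E\big).$$

*Proof.* Take $u=u^\varepsilon$, so that $t=0$. Let $v_1$ be given by Lemma 4.2 with $U=u$. By independence,
$$\mathbb E|D_\sigma(v_1-u)|\le C\mathcal W^{-2/d}M^{-1/2}\le C(\mathcal W^{-4/d}+M^{-1}).$$
Since $M^{-1}\le C\vartheta$, Lemma 3.1 gives $\mathcal G(\widehat u-u)\le O_P(\vartheta+\varepsilon\mathcal W^{-4/d}+\mathcal E)$. Split the sequence according to which term attains the minimum in $\vartheta$, and apply Lemma 4.5 to each part. □

These theorems locate the threshold for the Robin problem.

**Corollary 4.1.** *Let $\varepsilon$ be fixed and $\mathcal E\to0$.*

*(a) If $M/\min\{\mathcal B^{d-2},\mathcal W^2\log\mathcal W\}\to\infty$, then $\|\widehat u-u^\varepsilon\|_{H^1}\to0$ in probability.*

*(b) If $M=O(\mathcal B^{d-2})$, $M=o(\mathcal W^2)$ and $\partial_nu^\varepsilon\not\equiv0$, then $\widehat u$ does not converge to $u^\varepsilon$ in probability, even in $L^2(\Omega)$.*

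*Proof.* Part (a) follows from Theorem 4.2. For (b), suppose that $\widehat u\to u^\varepsilon$ in $L^2$, and pass to a subsequence with $\kappa\to\kappa_*>0$. If $\kappa_*<\infty$, then $u^\varepsilon=u^{\varepsilon,\kappa_*}$. If $\kappa_*=\infty$, then $u^\varepsilon$ minimizes $J$, because $J$ is lower semicontinuous in $L^2$. Either conclusion forces $\partial_nu^\varepsilon=0$. □

For the Dirichlet problem, the error saturates as the penalty grows.

**Corollary 4.2.** *In case (i) of Theorem 4.1, if $\varepsilon^2\kappa\to\infty$, then*
$$\|\widehat u-u^\infty\|_{H^1}^2=\frac{2\kappa}d\int_\Gamma|\partial_nu^\infty|^{d/(d-1)}\,ds+o_P(\kappa).$$

*Proof.* By Proposition 2.1, $\|u^\varepsilon-u^\infty\|_{H^1}^2=o(\kappa)$. □

No other placement of the nodes, quasi-Monte Carlo included, removes the boundary mismatch.

**Theorem 4.3.** *Let the nodes $Y_j\in\Gamma$ be deterministic and arbitrary. Assume (4.1), $\mathcal E=o(\min\{\kappa,1\})$ and $\partial_nu^\infty\not\equiv0$. There is $c=c(\Omega,f,g,h)>0$ such that w.h.p.*
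$$\|\widehat u-h\|_{L^1(\Gamma)}\ge c\min\{\kappa,1\}.$$

*Proof.* Let $u=u^\infty$ and $\kappa'=\min\{\kappa,1\}$, and let $\mathcal B'\le\mathcal B$ correspond to $\kappa'$ in (1.3). Fix $\tau\in C_c^\infty(\mathbb R^d)$. Apply Lemmas 4.2 and 4.3 with $\mathcal B'$, $\tau$ and $U=u-\kappa'\tau$, and put $v=v_1+v_2$. By (4.4), (4.5) and (3.1), we have $\varepsilon\|v-h\|_\mu^2=o(\kappa')$ and
$$J(v)-J(u)\le\kappa'\Big(C\|\tau\|_{H^1}^2+C\|\tau\|_\infty^d-2\int_\Gamma\sigma\tau\,ds\Big)+o(\kappa').$$
Take $\tau$ to be a small positive multiple of a function $\tau_0$ with $\int_\Gamma\sigma\tau_0\,ds>0$. The bracket then equals some $-c_1<0$. By (3.1) and Lemma 3.1,
$$2\int_\Gamma\sigma(\widehat u-h)\,ds\le\mathcal L_M(\widehat u)-J(u)\le-c_1\kappa'+o_P(\kappa').$$
The claim follows because $\sigma$ is bounded. □

### 4.2. Approximation error

**Theorem 4.4.** *In cases (i) and (ii) of Theorem 4.1, with $u$ chosen as in its proof, there is $w^*\in\mathcal N^2-u$ satisfying (4.2).*

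We build $w^*$ from splines. Let $b_1$ be the centered quadratic B-spline, supported on $[-\frac32,\frac32]$, and let $b(x)=\prod_kb_1(x_k)$. The operator
$$\Pi_\zeta\psi=\sum_{i\in\mathbb Z^d}\psi(\zeta i)\,b(\cdot/\zeta-i)$$
is local and positive, and it reproduces affine functions. Let $\varphi_\delta$ be a nonnegative radial mollifier of radius $\delta$.

**Lemma 4.1.** *Let $m\ge4$ and $I\subset\{0,\dots,m^2-1\}^d$ with $|I|\le m^2$. Every sum $\sum_{i\in I}c_ib(x-i)$ is a $\mathrm{ReLU}^2$ network of depth $\mathcal D$ and width at most $C(d)m$.*

The proof is in Appendix A.

**Lemma 4.2.** *Let $U=U_M$ be deterministic and bounded in $H^2(\Omega)\cap W^{1,\infty}(\Omega)$. For large $M$, there is a deterministic network $v_1$ of depth $\mathcal D$ and width at most $\mathcal W/2$ such that $\|v_1\|_{W^{1,\infty}}\le C$ and $z_1=v_1-U$ satisfies*
$$\|z_1\|_{H^1}+\|z_1\|_\infty\le C\mathcal W^{-2/d},\qquad\|z_1\|_\Gamma\le C\mathcal W^{-3/d}.$$
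*Under (4.1),*
$$\varepsilon\big(\|z_1\|_{H^1}^2+\|z_1\|_\infty^2\big)+\|z_1\|_\Gamma=o(\kappa). \tag{4.4}$$

*Proof.* Extend $U$, with comparable norms, to a function supported in a fixed cube. Put $v_1=\Pi_\zeta(U*\varphi_\zeta)$ with $\zeta=C_0\mathcal W^{-2/d}$. For large $C_0$, Lemma 4.1 gives the required width. The Bramble–Hilbert lemma gives $\|z_1\|_{H^k}\le C\zeta^{2-k}$ and $\|z_1\|_{W^{k,\infty}}\le C\zeta^{1-k}$ for $k=0,1$. Also $\|z_1\|_\Gamma^2\le C\|z_1\|\|z_1\|_{H^1}$.

Finally, (4.4) follows from $M^{-1/(d-1)}=o(\kappa)$ and $\frac2d>\frac3{2d}\ge\frac1{d-1}$. □

**Lemma 4.3.** *Assume (4.1) and $\kappa=O(1)$. Let $\tau=\tau_M$ be bounded in $W^{1,\infty}(\mathbb R^d)$. For large $M$ and any nodes, there is a network $v_2$ of depth $\mathcal D$ and width at most $\mathcal W/2$ such that $\|v_2\|_\infty\le C\kappa$, $\mathcal B-\|\nabla v_2\|_\infty\to\infty$, and*
$$\begin{gathered}\varepsilon\max_j|v_2(Y_j)-\kappa\tau(Y_j)|^2+\|v_2\|^2+\|v_2\|_\Gamma^2=o(\kappa^2),\\ \|\nabla v_2\|^2\le\frac{2\kappa}d\int_\Gamma|\tau|^d\,d\mu+o(\kappa).\end{gathered} \tag{4.5}$$
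*These estimates are uniform in the nodes. In particular, $v_1+v_2\in\mathcal N^2$ for large $M$.*

*Proof.* *Step 1: the profile.* Let $\phi_0(s)=\int_s^\infty\min\{1,(a/r)^{d-1}\}\,dr$. Then
$$\phi_0(0)=1,\qquad\int_0^\infty\phi_0'(s)^2s^{d-1}ds=a^d\Big(\frac1d+\frac1{d-2}\Big)=\frac2da^{d-1}.$$
Fix $\eta\in(0,\frac12)$ and put $\phi(s)=(1-\eta)^{-1}\big(\phi_0((1-\eta)^2s)-\eta\big)_+$. This function is supported in some interval $[0,L_\eta]$, and
$$0\le\phi\le\phi(0)=1,\qquad|\phi'|\le1-\eta,\qquad\int_0^\infty\phi'^2s^{d-1}ds\le(1-\eta)^{2-2d}\,\frac2da^{d-1}.$$

*Step 2: the spikes.* Put $\rho_j=\rho(|\tau(Y_j)|+\eta)$, $B_j=B(Y_j,L_\eta\rho_j)$ and
$$S(x)=\kappa\tau(x)\max_j\phi(|x-Y_j|/\rho_j).$$
Then $S(Y_j)=\kappa\tau(Y_j)$, even if the balls overlap. For large $M$ we have $\kappa|\tau|\le\mathcal B\rho_j$ on $B_j$. Hence, almost everywhere,
$$|\nabla S|\le\mathcal B\max_j|\phi'(|x-Y_j|/\rho_j)|+C\kappa1_{\cup B_j}. \tag{4.6}$$

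*Step 3: the network.* Fix $\gamma>0$, small in terms of $\eta$. Set
$$\delta=\gamma\rho/\sqrt{1+\varepsilon},\qquad\zeta=\gamma\delta,\qquad v_2=\Pi_\zeta(S*\varphi_\delta).$$
This spline has at most $C_{\eta,\gamma}M\varepsilon^{d/2}$ nonzero coefficients. By (2.1), $\rho^{-1}\le\rho^{2-d}\le CM\kappa$, so their indices lie in a cube of side $C_\gamma M\sqrt\varepsilon$. Both numbers are $o(\mathcal W^2)$, and Lemma 4.1 gives the required width.

Since $\|D^2(S*\varphi_\delta)\|_\infty\le C\mathcal B/\delta$, Taylor's formula gives
$$|v_2-S|\le C\mathcal B\delta\le C\gamma\kappa/\sqrt\varepsilon,\qquad|\nabla v_2-\nabla S*\varphi_\delta|\le C\gamma\mathcal B. \tag{4.7}$$
Thus $|v_2|\le C\kappa$ and $|\nabla v_2|\le(1-\eta/2)\mathcal B$ for large $M$.

All these functions vanish outside $M$ balls of radius $C_\eta\rho$. By (2.1), these balls have total volume at most $C_\eta\kappa/\mathcal B^2$, and they cover an area at most $C_\eta/\mathcal B$ of $\Gamma$. Hence $\|v_2\|^2+\|v_2\|_\Gamma^2=o(\kappa^2)$ and $\|\nabla v_2-\nabla S*\varphi_\delta\|^2\le C_\eta\gamma^2\kappa$.

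*Step 4: the energy.* Let $\Omega_\delta$ be the $\delta$-neighborhood of $\Omega$. Jensen's inequality gives $\|\nabla S*\varphi_\delta\|^2\le\int_{\Omega_\delta}|\nabla S|^2$. Since $\Gamma$ is smooth, for large $M$,
$$B_j\cap\Omega_\delta\subset\{x:(x-Y_j)\cdot n(Y_j)\le2\gamma\rho\}.$$
The squared $L^2(\Omega_\delta)$ norm of the $j$-th term in (4.6) is therefore at most
$$\frac\omega2\mathcal B^2\rho_j^d\int_0^\infty\phi'^2s^{d-1}ds+C_\eta\gamma\mathcal B^2\rho^d.$$
By (2.1), $\frac\omega2\mathcal B^2\rho^d=a^{1-d}\kappa|\Gamma|/M$. Summing over $j$ gives
$$\|\nabla v_2\|^2\le(1-\eta)^{2-2d}\,\frac{2\kappa}d\int_\Gamma(|\tau|+\eta)^d\,d\mu+C_\eta\gamma\kappa+o(\kappa).$$
Choose $\gamma=\gamma(\eta)$ with $(1+C_\eta)\gamma\le\eta$, and let $\eta\to0$ sufficiently slowly with $M$. Together with (4.7), this proves the lemma. □

*Proof of Theorem 4.4.* Let $\sigma_*=\partial_nu^{\varepsilon_*,\kappa_*}$ and $\tau_*=[\sigma_*]^{1/(d-1)}$. Then $\tau_*$ is continuous, and $\int_\Gamma|\tau_*|^d\,ds=\int_\Gamma\sigma_*\tau_*\,ds=\Theta$. We choose $\tau$ and $U$ as follows.

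- In case (i), $t=0$. Fix $\tau\in C_c^\infty(\mathbb R^d)$ and put $U=u-\kappa\tau$.
- In case (ii), put $U=u$, and let $\tau$ be a bounded Lipschitz extension of $t/\kappa$. Proposition 2.1 provides a uniform Lipschitz bound. By (1.2), $\tau\to\tau_*$ uniformly on $\Gamma$.

In both cases, $U+\kappa\tau=u+t$ on $\Gamma$ and $\|U-u\|_{H^1}^2=o(\kappa)$. Set
$$w^*=v_1+v_2-u=(U-u)+z_1+v_2.$$
The first two summands are deterministic and have $L^2(\Gamma)$ norm $O(\kappa)$. They therefore contribute $O_P(\kappa M^{-1/2})$ to $D_\sigma(w^*)$.

Now (4.4) and (4.5) give the last relation in (4.2). With Chebyshev's inequality, they also give
$$\|\nabla w^*\|^2\le\frac{2\kappa}d\int_\Gamma|\tau|^d\,ds+o_P(\kappa),\qquad D_\sigma(w^*)=\kappa\int_\Gamma\sigma_*\tau\,ds+o_P(\kappa).$$
This settles case (ii). In case (i), let $\tau\to\tau_*$ uniformly on $\Gamma$, sufficiently slowly with $M$. □

### 4.3. Statistical error

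The next inequality shows that no function obeying the gradient bound exploits the boundary sample better than the spikes above.

**Theorem 4.5.** *Let $\kappa=O(1)$ and $\mathcal B_1=\mathcal B+C_1$ with $C_1\ge0$ fixed. Let $\xi=\xi_M$ be deterministic and uniformly bounded on $\Gamma$. There is $\eta_M\to0$ such that, w.h.p., all $w\in C^1(\bar\Omega)$ with $|\nabla w|\le\mathcal B_1$ satisfy*
$$2D_\xi(w)\le\|\nabla w\|^2+\Big(2-\frac2d\Big)\kappa\int_\Gamma|\xi|^{d/(d-1)}ds+\eta_M\big(\kappa+\sqrt\kappa\|w\|_{H^1}\big), \tag{4.8}$$
$$|D_\xi(w)|\le C\big(\kappa+\sqrt\kappa\|\nabla w\|\big)+\eta_M\sqrt\kappa\|w\|_{H^1}. \tag{4.9}$$

*Proof.* Put $\ell=\mathcal B^{1/(2d)}$ and $r=\ell\rho$, so that $r=o(\kappa)$. Let $r_0$ be a uniform interior ball radius of $\Omega$. For $y\in\Gamma$, define
$$\Sigma_y=\{\theta\in S^{d-1}:\theta\cdot n(y)<-r/r_0\},\qquad T_y=\{y+s\theta:0<s<r,\ \theta\in\Sigma_y\}\subset\Omega.$$
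The area $\omega_r$ of $\Sigma_y$ tends to $\omega/2$. Let $A_yw$ be the mean of $w(y+r\theta)$ over $\theta\in\Sigma_y$. Integration along rays gives
$$|w(y)-A_yw|\le\int_{T_y}\frac{|\nabla w(x)|}{\omega_r|x-y|^{d-1}}\,dx\le\mathcal B_1r. \tag{4.10}$$
We split $D_\xi(w)=I_1+I_2+I_3$, where
$$I_1=\int_\Gamma\xi\,(A_yw-w)\,ds,\quad I_2=\int_\Gamma\xi\,A_yw\,(d\mu-ds),\quad I_3=\int_\Gamma\xi\,(w-A_yw)\,d\mu.$$

*The term $I_1$.* By (4.10), $|I_1|\le C\int_\Omega k|\nabla w|$, where $k(x)=\int_{\Gamma\cap B(x,r)}|x-y|^{1-d}ds(y)$. This kernel vanishes when $\mathrm{dist}(x,\Gamma)\ge r$. Otherwise, summing over dyadic annuli gives $k(x)\le C\log(2r/\mathrm{dist}(x,\Gamma))$. Hence $\|k\|^2\le Cr$, and $|I_1|\le o(\sqrt\kappa)\|\nabla w\|$.

*The term $I_2$.* Let $\tilde w$ be a compactly supported extension of $w$ with $\|\tilde w\|_{H^1(\mathbb R^d)}\le C\|w\|_{H^1}$. Integrating outward along rays gives
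$$|A_yw|\le C\int_{|x-y|>r}|\nabla\tilde w|\,|x-y|^{1-d}dx\le Cr^{1-d/2}\|w\|_{H^1}.$$
As a functional of $w$, the term $I_2$ is thus an average of $M$ independent centered elements of the Hilbert space $H^1(\Omega)^*$. By (2.1), its expected squared norm is at most
$$Cr^{2-d}/M\le C\ell^{2-d}\kappa=o(\kappa).$$

*The term $I_3$.* Call a node crowded if another node lies within distance $2r$. This has probability at most $CMr^{d-1}\le C\ell^{d-1}/\mathcal B$. By (4.10), the crowded nodes contribute at most $C\ell\kappa$ times their proportion. This bound is independent of $w$, and its expectation is at most $C\kappa\ell^d/\mathcal B=o(\kappa)$.

The cones $T_y$ of the remaining nodes are disjoint. For such a node $y$, put $Q=|\Gamma||\xi(y)|/M$ and define $s_y$ by $\omega_r\mathcal B_1s_y^{d-1}=Q$. Write $q=|\nabla w|/\mathcal B_1\in[0,1]$ and $\lambda=(s_y/|x-y|)^{d-1}$. Then $2\lambda q-q^2$ is at most $2\lambda-1$ where $\lambda\ge1$, and at most $\lambda^2$ elsewhere. By (4.10),
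$$\begin{aligned}2Q|w(y)-A_yw|-\int_{T_y}|\nabla w|^2&\le\mathcal B_1^2\int_{T_y}(2\lambda q-q^2)\,dx\\&\le\omega_r\mathcal B_1^2s_y^d\Big(2-\frac1d+\frac1{d-2}\Big)=\Big(2-\frac2d\Big)Q\,\frac{\mathcal B_1s_y}a.\end{aligned}$$
By (1.3), $\mathcal B_1s_y/a=(1+o(1))\kappa|\xi(y)|^{1/(d-1)}$, uniformly in $y$. Summing over the nodes gives
$$2I_3\le\|\nabla w\|^2+\Big(2-\frac2d\Big)\kappa\int_\Gamma|\xi|^{d/(d-1)}d\mu+o_P(\kappa).$$
Chebyshev's inequality replaces $d\mu$ by $ds$, and (4.8) follows.

To obtain (4.9), apply (4.8) to $\pm\sqrt\kappa\,w/(\sqrt\kappa+\|\nabla w\|)$. □

For narrow networks, the pseudo-dimension takes the place of the gradient bound.

**Lemma 4.4.** *Let $u\in C^1(\bar\Omega)$ and $\xi$ be deterministic, with $|\xi|\le C$. There is a random variable $Z$ with $\mathbb EZ\le C\mathcal W\sqrt{(\log\mathcal W)/M}$ such that*
$$|D_\xi(w)|\le C\sqrt Z\,(\|w\|_\mu+\|w\|_\Gamma)\qquad\text{for all }w\in\mathcal N^2-u.$$

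The proof is in Appendix A.

**Lemma 4.5.** *In Lemma 3.2, let $u=u_M$ be deterministic and bounded in $W^{1,\infty}$. Suppose that one of the following holds:*

*(a) $\vartheta=\kappa=O(1)$ and $|t|\le C\kappa$;*

*(b) $\vartheta=\mathcal W\sqrt{(\log\mathcal W)/M}\to0$ and $t=0$.*

*Then w.h.p. $\|w\|_{H^1}^2\le C\mathcal G(w)+O_P(\vartheta)$, uniformly in $w\in\mathcal N^2-u$.*

*Proof.* Let $E^2=\|\nabla w\|^2+\varepsilon\|w-t\|_\mu^2$. Apply (4.3) to $w$, and bound $D_1(w)$ by (4.9) in case (a) or by Lemma 4.4 in case (b). The coefficient of $\|w\|_{H^1}$ on the right is $o_P(1)$, so this term can be absorbed. Thus w.h.p.
$$\|w\|_{H^1}+\|w\|_\mu\le C(E+\vartheta).$$
The same estimates with $\xi=\sigma$ give
$$E^2\le\mathcal G(w)+2|D_\sigma(w)|\le\mathcal G(w)+O_P(\vartheta)+O_P(\sqrt\vartheta)E.$$
Young's inequality completes the proof. □

## 5. An explicit example

Let $\Omega$ be the unit ball, with $f=0$, $g=d$ and $h=0$. Then
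$$u^{\varepsilon,\kappa}(x)=\frac{1-|x|^2}2+\frac1\varepsilon+\kappa,\qquad\kappa=\frac{d-1}{d-2}\Big(\frac{2\mathcal B^{d-2}}M\Big)^{1/(d-1)}.$$
The penalty lifts the Dirichlet solution by $1/\varepsilon$, and boundary sampling lifts it by a further $\kappa$. The spikes that hold the network at the nodes have total Dirichlet energy asymptotic to $2\omega\kappa/d$.

To illustrate the scales, take $d=3$, $\mathcal B=100$, $M=80000$ and $\varepsilon=2000$. Then $\kappa=0.1$, which is 200 times the penalty error. This is an evaluation of the asymptotic formula, not a training experiment.

## 6. Discussion

The bound $\mathcal B$ enters [4] as a device for controlling the statistical error. We have shown that for wide networks it also determines the boundary condition. As $M/\mathcal B^{d-2}$ decreases from infinity to zero, the intended condition turns into the nonlinear law (1.2) and then into the Neumann condition.

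The transition is proved in a regime where $N$ is much larger than $M$, so it does not conflict with the convergence results of [4], which take $N=M$. Our theorems concern near-minimizers for a fixed sample, and do not describe a particular optimizer or training with resampling. We have not treated $d=2$, sources with $p\le d$, or the logarithmic window $\mathcal W^2\lesssim M\lesssim\mathcal W^2\log\mathcal W$ when $M=O(\mathcal B^{d-2})$.

## Appendix A

*Proof of Proposition 2.1.* The Dirichlet solution $u^\infty\in W^{2,p}$ is classical. Put $\sigma^\infty=\partial_nu^\infty$. For $(\varepsilon,\kappa)\ne(\infty,0)$, let $\beta$ be the inverse of $s\mapsto s/\varepsilon+\kappa[s]^{1/(d-1)}$. It is odd, strictly increasing and locally Lipschitz, and the boundary condition reads $\partial_nu=\beta(h-u)$.

Choose $A$ with $\beta(A)=\|\sigma^\infty\|_\infty+1$. Outside $[-A,A]$, replace $\beta$ by its continuous extension with slope one. Convex minimization gives a weak solution $u$. For all $\psi\in H^1(\Omega)$, the difference $e=u-u^\infty$ satisfies
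$$\int_\Omega\nabla e\cdot\nabla\psi+(f(u)-f(u^\infty))\psi\,dx+\int_\Gamma(\beta(e)+\sigma^\infty)\psi\,ds=0. \tag{A.1}$$
Testing with $(e-A)_+$ and $(-e-A)_+$ gives $|e|\le A$. Thus $u$ solves the original problem. Uniqueness follows from monotonicity.

If $u\in W^{1,q}$ with $2\le q\le p$, then $\beta(h-u)\in W^{1,q}$, and Neumann regularity gives $u\in W^{2,q}$. Iteration gives $u\in W^{2,p}$. In particular, $\beta(h-u)$ is Lipschitz.

Now let $\kappa=0$. Then $|e|\le C/\varepsilon$, and $\partial_nu^\varepsilon=-\varepsilon e$ on $\Gamma$. Extend $\sigma^\infty$ to $H^1(\Omega)$ and test (A.1) with $e+\sigma^\infty/\varepsilon$. This gives
$$\|\nabla e\|^2+\varepsilon^{-1}\|\partial_nu^\varepsilon-\sigma^\infty\|_\Gamma^2\le C\varepsilon^{-1}\|e\|_{H^1}.$$
Hence $\|e\|_{H^1}\le C/\varepsilon$, and the flux is continuous at $\varepsilon=\infty$. Also $\partial_nu^\varepsilon$ is bounded in $H^{1/2}(\Gamma)$, so $u^\varepsilon$ is bounded in $H^2$. Continuity at finite $\varepsilon$ follows by compactness and uniqueness.

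Finally, let $\alpha=1-d/p$. The conormal Schauder estimate [12, Chapter 5] states that
$$\|e\|_{C^{1,\alpha}}\le C\big(\|e\|_\infty+\|\Delta e\|_\infty+\|\partial_ne\|_{C^\alpha(\Gamma)}\big).$$
By interpolation, the right side is at most
$$C(1+\varepsilon\|e\|_{C^\alpha})\le C\big(1+(\varepsilon\|e\|_{C^{1,\alpha}})^{\alpha/(1+\alpha)}\big).$$
Therefore $\|e\|_{C^{1,\alpha}}\le C\varepsilon^\alpha$. A second interpolation gives
$$\|e\|_{C^1}\le C\|e\|_\infty^{\alpha/(1+\alpha)}\|e\|_{C^{1,\alpha}}^{1/(1+\alpha)}\le C.\qquad\square$$

*Proof of Lemma 4.1.* Storing $m^2$ numbers in layers of width $O(m)$ is a known device in memorization; see [20]. We give a version for splines.

Four $\mathrm{ReLU}^2$ units realize a product, the identity, or $b_1$. Three units realize a $C^1$ step with an arbitrarily short transition. So, given $m$ disjoint compact intervals, one hidden layer of width $O(m)$ can take prescribed constant values on them and vanish outside any given neighborhood of their union.

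*Locating the index.* Write $k\in\{0,\dots,m^2-1\}$ as $k=mk_1+k_2$ with $0\le k_1,k_2<m$. Divide these integers into eight classes according to $k_1\bmod2$ and $k_2\bmod4$, and fix a class $\mathcal C$.

Its intervals $[mk_1-\frac32,mk_1+m+\frac12]$ are disjoint. Choose a network $\iota_1$ equal to $k_1$ on a neighborhood of each interval. Choose $\chi$ equal to one on the intervals and zero outside these neighborhoods. The intervals $[k_2-\frac32,k_2+\frac32]$ are also disjoint, so we may choose $\iota_2$ equal to $k_2$ on each. With $y=x-m\iota_1(x)$, put
$$b_{\mathcal C}(x)=\chi(x)\sum_{k_2}b_1(y-k_2),\qquad\iota_{\mathcal C}(x)=m\iota_1(x)+\iota_2(y),$$
where $k_2$ runs over its residue class. Then $b_{\mathcal C}=\sum_{k\in\mathcal C}b_1(\cdot-k)$, and $\iota_{\mathcal C}=k$ on the support of the $k$-th summand. These two functions need three and two hidden layers, respectively.

*Finding the coefficient.* Encode $i$ by the integer $\nu(i)=\sum_{j=1}^dm^{2(j-1)}i_j$. Sort the codes of $I$ into at most $m$ consecutive blocks of at most $m$ codes each. Denote the codes by $\nu_{lk}$ and their coefficients by $c_{lk}$, padding short blocks with zero coefficients.

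Choose one-hidden-layer networks $e_l$ and $e_0$ of bounded width. On the integers, $e_l$ is to be the indicator of the interval spanned by block $l$, and $e_0$ the indicator of $\{0\}$. Then
$$\Lambda(\nu)=\sum_{k=1}^m\Big(\sum_{l\ge1}c_{lk}e_l(\nu)\Big)\,e_0\Big(\nu-\sum_{l\ge1}\nu_{lk}e_l(\nu)\Big)$$
equals $c_i$ at $\nu(i)$ for $i\in I$, and vanishes at all other integers. It needs three hidden layers of width $O(m)$.

*Assembling the sum.* We have
$$\sum_{i\in I}c_ib(x-i)=\sum_{\mathcal C_1,\dots,\mathcal C_d}\Lambda\Big(\sum_jm^{2(j-1)}\iota_{\mathcal C_j}(x_j)\Big)\prod_jb_{\mathcal C_j}(x_j).$$
The two factors are available after $5$ and $3+\lceil\log_2d\rceil\ge5$ hidden layers. One more hidden layer multiplies them. The depth is thus $\lceil\log_2d\rceil+5$, and identity layers give any larger depth. □

*Proof of Lemma 4.4.* Let $Z$ be the supremum of $|D_\xi(1_A)|$ over the sets $A=\{\pm w>s\}$, with $w\in\mathcal N^2-u$ and $s\ge0$. The class of networks without the bound $\mathcal B$ is closed under negation and addition of constants. By (F1), these sets therefore have VC dimension at most $C\mathcal W^2\log\mathcal W$, and (F2) bounds $\mathbb EZ$.

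Let $w_L$ be $w$ clipped to $[-L,L]$. The layer-cake formula gives $|D_\xi(w_L)|\le2LZ$. Since $|w-w_L|\le w^2/L$,
$$|D_\xi(w)|\le2LZ+CL^{-1}\big(\|w\|_\mu^2+\|w\|_\Gamma^2\big).$$
Minimizing over $L>0$ proves the lemma. □
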